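# Strategyproof $K$-means on the Line: Two Centroids Are Possible, Three Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

When the points to be clustered are supplied by agents who are later served by their nearest centroid, the agents have a reason to misreport. Randomized strategyproof mechanisms with constant approximation ratios are known for $K$-median with two centers, and with three centers on the line. The corresponding question for $K$-means has remained open, and we settle it on the real line for every $K$. For $K=2$, we give a strategyproof $4$-approximation that runs in $O(n\log n)$ time on $n$ points. It sometimes places a centroid outside the range of the data, and every strategyproof mechanism that never does so has ratio $\Omega(n/\log^2 n)$. For $K\ge 3$, we prove that every randomized strategyproof mechanism has ratio $\Omega((n/\log^2 n)^{1/5})$, on the line and in every fixed dimension. This bound makes no assumption on where the centroids are placed. A polynomial lower bound persists on the line when agents minimize distance instead of squared distance.

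## 1 Introduction

$K$-means clustering is often used to choose a few representatives for a large population, such as a small set of product configurations or of personalized models. Each member of the population is served by the closest representative and therefore has a stake in the output. If the data are self-reported, a member may gain by exaggerating, since this pulls a centroid toward the member's true position. A clustering method under which no such gain is possible is called *strategyproof*. The basic question is how much clustering quality this requirement costs.

For the $K$-median objective, the question has been studied under the name of facility location without money (Procaccia & Tennenholtz, 2013). Randomization yields a constant ratio for two centers in every metric space (Lu et al., 2010) and for three centers on the line (Aziz et al., 2026; Jia, 2026). Fotakis & Tzamos (2016) asked whether linear losses are essential. They obtained bounded ratios for all concave losses and an impossibility result for an exponential loss, which left the squared loss of $K$-means undecided. The difficulty is that a lie of size $\delta$ can raise an agent's chance of receiving a centroid by order $\delta$, while misplacing that centroid costs the agent only $\delta^2$. To our knowledge, neither a constant-factor mechanism nor a super-constant lower bound for randomized mechanisms was known for any $K\ge2$.

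We prove four results. **1)** On the line, $2$-means has a randomized strategyproof $4$-approximation (Theorem 4.2). **2)** Any strategyproof mechanism for $2$-means that keeps its centroids within the range of the data has ratio $\Omega(n/\log^2n)$, which is tight up to the logarithmic factor (Proposition 4.3). **3)** For $K\ge3$ and every fixed dimension, all randomized strategyproof mechanisms have ratio $\Omega((n/\log^2n)^{1/5})$ (Theorem 5.1). Thus a constant ratio is achievable on the line exactly when $K\le2$. **4)** For $K\ge 3$ on the line, the ratio is still $\Omega(n^{1/14})$ if agents minimize their expected distance (Theorem 5.3).

## 2 Related Works

**Strategyproof facility location.** The proportional mechanism of Lu et al. (2010) places one center at a uniformly random report and samples a second report proportionally to its distance from the first. It is a strategyproof $4$-approximation for $2$-median. We use the same first step and a different second step. Deterministic mechanisms are much weaker. They have ratio $\Omega(n)$ for two centers (Lu et al., 2010), and anonymous ones have unbounded ratio for three (Fotakis & Tzamos, 2014); see also Perote-Peña & Perote (2003). Feldman & Wilf (2013) determined the optimal ratios on the line for the sum-of-squares objective with a single center and distance-minimizing agents. The closest work to ours is that of Fotakis & Tzamos (2016). Their Equal Cost mechanism has ratio $n$ on the line for every $K$ and every concave loss, and they showed that its equalization of losses cannot extend to strictly convex ones.

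**Learning from strategic data.** Strategyproof regression was studied by Dekel et al. (2010) and Chen et al. (2018). Huang et al. (2026) found tight ratios for least squares and showed that they depend strongly on whether agents have squared or absolute loss. For clustering with $K\ge3$, our results exclude a constant ratio in both models.

**Techniques.** Using a deliberately degraded outcome in place of a payment is known as money burning (Hartline & Roughgarden, 2008), and the Equal Cost mechanism has this flavor. The loss formula (2) below resembles the radii of Mettu & Plaxton (2003). Lemma 5.2 is an envelope argument in the style of Myerson (1981).

## 3 Preliminaries

A *profile* $X=(x_1,\dots,x_n)$ lists the points in $\mathbb R^d$ reported by $n$ agents. For a tuple $\mathbf C$ of $K$ centroids, not necessarily distinct, let $D(w,\mathbf C)=\min_{c\in\mathbf C}\|w-c\|$. The $K$-means objective and its optimum are
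$$
\phi(X;\mathbf C)=\sum_{i=1}^n D(x_i,\mathbf C)^2,\qquad \phi^*(X)=\min_{\mathbf C}\phi(X;\mathbf C).
$$
For fixed $n$, $K$ and $d$, a *mechanism* $\mathcal M$ maps each profile to an arbitrary probability distribution on $(\mathbb R^d)^K$. It has *ratio* $\alpha\ge1$ if $\mathbb E\,\phi(X;\mathbf C)\le\alpha\,\phi^*(X)$ for all $X$, where $\mathbf C\sim\mathcal M(X)$. The loss of an agent whose true point is $w$ equals
$$
f_X(w)=\mathbb E_{\mathbf C\sim\mathcal M(X)}\,D(w,\mathbf C)^2. \tag{1}
$$

**Definition 3.1.** A mechanism is *strategyproof* if $f_X(x_i)\le f_{X'}(x_i)$ whenever $X$ and $X'$ differ only in coordinate $i$.

For $K=1$, returning a uniformly random report is strategyproof and has ratio $2$.

**Coincident agents.** The following observation appears in Lu et al. (2010). It holds for any individual loss.

**Lemma 3.2.** *Let $\mathcal M$ be strategyproof, and let $X'$ be obtained from $X$ by changing the reports of some agents who all report $w$ in $X$. Then $f_X(w)\le f_{X'}(w)$.*

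To see this, change the reports one at a time. Each change is a deviation by an agent located at $w$, so it cannot decrease the loss at $w$.

## 4 Strategyproof Clustering with Two Centroids

In this section $d=1$ and $K=2$. We first prescribe the loss at every point of the line, by a formula that makes truthful reporting optimal. We then find a lottery over centroids that produces exactly these losses. Algorithm 1 describes the lottery.

> **Algorithm 1: Strategyproof 2-means**
>
> 1. **Input:** reports $x_1,\dots,x_n\in\mathbb R$.
> 2. Choose an agent $a$ uniformly at random. Set $z_i=x_i-x_a$ and $\Phi=\sum_i z_i^2$. If $\Phi=0$, return $(x_a,x_a)$.
> 3. Let $N$ be the number of positive $z_i$, and let $\mu_j$ be the mean of the $j$ largest of them. For $w\ge0$, define
> $$U_+(w)=\max\Big\{0,\ \max_{1\le j\le N}\big(2\mu_jw-\Phi/j\big)\Big\}.$$
> 4. For each breakpoint $t>0$ at which the slope of $U_+$ increases by $\sigma$, assign probability $\sigma/(4t)$ to the candidate $x_a+2t$.
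> 5. Repeat lines 3 and 4 with $-z_i$ in place of $z_i$, using the candidates $x_a-2t$.
> 6. Assign all remaining probability to the candidate $x_a$, and draw a candidate $c$.
> 7. **Return** $(x_a,c)$.

For example, let $x_a=0$ and let the other reports be $s>0$ and $-\theta<0$. The candidate on the right is $s+\theta^2/s$, and it is drawn with probability $s^2/(s^2+\theta^2)$. The agent at $s$ has loss $\min\{s^2,\theta^2\}$. The centroid overshoots this agent by an amount that makes the loss behave like the price in a second-price auction.

### 4.1 Performance Analysis

The main step is to show that the probabilities in lines 4 and 5 add up to at most one.

**Lemma 4.1.** *Algorithm 1 defines a probability distribution. Conditioned on $a$, for every $w\in\mathbb R$ the loss at the point $x_a+w$ equals*
$$
F(w)=\min\Big\{w^2,\ \min_{\varnothing\ne S\subseteq[n]}\frac{\sum_{i\in S}(w-z_i)^2+\sum_{i\notin S}z_i^2}{|S|}\Big\}. \tag{2}
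$$

A truthful agent at $x_a+w$ can be added to any set $S$ at no cost in the numerator of (2). This gives strategyproofness. Taking $S$ to be an optimal cluster gives the approximation guarantee.

**Theorem 4.2.** *Algorithm 1 is strategyproof and has ratio at most $4$.*

The proofs are in Appendices A and B. The next result, proved in Appendix E, shows that overshooting the data cannot be avoided.

**Proposition 4.3.** *Let $d=1$ and $K=2$. Every strategyproof mechanism whose centroids always lie in $[\min_i x_i,\max_i x_i]$ has ratio $\Omega(n/\log^2 n)$.*

The restriction holds for any method that returns data points or averages of them, such as $K$-means++ seeding (Arthur & Vassilvitskii, 2007) and Lloyd's iterations. The bound is nearly tight. Returning the two extreme reports is strategyproof (Procaccia & Tennenholtz, 2013), and it has ratio at most $2n$ because a cluster of diameter $\ell$ costs at least $\ell^2/2$.

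### 4.2 Complexity Analysis

After sorting, all the means $\mu_j$ follow from prefix sums. The lines in line 3 are then ordered by slope, so their upper envelope can be computed in linear time. Algorithm 1 therefore uses $O(n\log n)$ arithmetic operations.

## 5 Impossibility via Boundary Agents

With a third centroid, a cluster can have neighbors on both sides. Overshooting it then helps an agent on the boundary of its Voronoi cell, and that agent can provoke the overshoot by lying. This obstruction applies to every mechanism.

**Theorem 5.1.** *For every $d\ge1$ there is $c_d>0$ such that, for all $K\ge3$ and $n\ge2K$, every strategyproof mechanism for $K$-means in $\mathbb R^d$ has ratio at least $c_d\,(n/\log^2n)^{1/5}$.*

### 5.1 Hard Instances

Let $e=e_1,e_2,\dots,e_d$ be the standard basis, and suppose the mechanism has finite ratio $\alpha$. Fix integers $L\ge m\ge640\alpha$, and put
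$$
Y=\frac{m}{640\alpha}\ge1,\qquad R=4\sqrt{m+d}.
$$
Assume that $n\ge2L+m+K-2$. For $0<s\le1/8$, the profile $X_s$ consists of:

- a *moving group* of $m$ agents at $se$;
- one *free agent* at $y=-\sqrt Y\,e$;
- one *remote agent* at each of the points $jRe$, for $1\le j\le K-3$;
- $L$ agents at $e$, and all remaining agents, of which there are at least $L$, at $0$.

There are $K+1$ occupied locations. The moving group must be served well when $s=1/8$, and it must yield to the free agent when $s$ is small.

### 5.2 Performance Analysis

The following lemma, proved in Appendix C, shows what this transition requires.

**Lemma 5.2.** *Let $\mathcal M$ be strategyproof with finite ratio, and let $0<s_0<s_1$. Consider profiles indexed by $s\in[s_0,s_1]$ that differ only in the common location $se$ of a fixed nonempty group. Let $c_s$ be a centroid nearest to $se$ in the output for index $s$, and put $h(s)=\mathbb E\|c_s-se\|^2/s^2$. If $\mathbb E\langle c_s-se,c_s\rangle\le s^2r(s)$ for a continuous function $r$, then*
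$$
h(s_0)\le h(s_1)+2\int_{s_0}^{s_1}r(s)\,\frac{ds}{s}.
$$

The inner product $\langle c-se,c\rangle$ is positive exactly when $c$ lies outside the ball with diameter $[0,se]$. The mechanism must therefore use such centroids during the transition.

Now suppose the free agent's true point is on the boundary of the Voronoi cell of $se$. Reporting truthfully gains this agent almost nothing, because all $K$ centroids are needed elsewhere. Reporting $y$ produces the profile $X_s$, so the output on $X_s$ cannot noticeably help any such boundary point. Appendix D shows that $2d-1$ boundary points suffice to bound $\mathbb E\langle c_s-se,c_s\rangle$, which proves Theorem 5.1.

### 5.3 Agents Who Minimize Distance

In the model of Feldman & Wilf (2013), the objective is still $\phi$, but the individual loss (1) is replaced by $\mathbb E\,D(w,\mathbf C)$. The same instances apply, as shown in Appendix F.

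**Theorem 5.3.** *Let $d=1$, $K\ge3$ and $n\ge2K$. Every mechanism that is strategyproof for the loss $\mathbb E\,D(w,\mathbf C)$ has ratio $\Omega(n^{1/14})$ for the $K$-means objective.*

For $K=3$, these agents admit a constant ratio for $K$-median (Aziz et al., 2026; Jia, 2026). Changing the objective alone thus makes the ratio polynomial.

**Remark.** We do not claim that the exponents $1/5$ and $1/14$ are optimal, and we do not know whether any finite ratio is attainable for $K\ge3$ under squared loss. The case $K=2$ remains open for $d\ge2$, and also for distance-minimizing agents.

## A Proof of Lemma 4.1

If $\Phi=0$, every term in (2) equals $w^2$ and the claim holds. Assume $\Phi>0$.

**Total probability.** Let $z_{(1)}\ge\dots\ge z_{(N)}$ be the positive values. If $N=0$, there are no candidates on the right. Otherwise, put $b_j=\Phi/j$ for $j\le N$ and $\mu_{N+1}=b_{N+1}=0$. Then $b_1>\dots>b_{N+1}$, and $U_+$ is the upper envelope of the lines $2\mu_jw-b_j$. Near $w=0$ it coincides with line $N+1$.

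Suppose the envelope passes from line $j$ to line $j'$ at $t>0$. Then
$$
\sigma=2(\mu_{j'}-\mu_j)>0,\qquad t=\frac{b_{j'}-b_j}{2(\mu_{j'}-\mu_j)},
$$
so $j'<j$. By the Cauchy–Schwarz inequality, the probability assigned to this breakpoint satisfies
$$
\frac{\sigma}{4t}=\frac{(\mu_{j'}-\mu_j)^2}{b_{j'}-b_j}\le\sum_{l=j'}^{j-1}\frac{(\mu_l-\mu_{l+1})^2}{b_l-b_{l+1}}.
$$
Different breakpoints use disjoint ranges of $l$. The candidates on the right therefore have total probability at most
$$
\frac1\Phi\Big(N\mu_N^2+\sum_{l=1}^{N-1}l(l+1)(\mu_l-\mu_{l+1})^2\Big). \tag{3}
$$
Squaring $z_{(l+1)}=(l+1)\mu_{l+1}-l\mu_l$ gives the variance update identity (Welford, 1962)
$$
z_{(l+1)}^2=(l+1)\mu_{l+1}^2-l\mu_l^2+l(l+1)(\mu_l-\mu_{l+1})^2.
$$
Summing over $l$ and adding $z_{(1)}^2=\mu_1^2$ shows that (3) equals $\sum_{z_i>0}z_i^2/\Phi$. Likewise, the candidates on the left have total probability at most $\sum_{z_i<0}z_i^2/\Phi$. The two bounds add up to one.

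**The loss.** Write $u_+=\max\{u,0\}$, and take $w\ge0$; the case $w\le0$ is symmetric. With only the centroid $x_a$, the loss at $x_a+w$ is $w^2$. A candidate on the left does not change it. The candidate $x_a+2t$ lowers it by
$$
\big(w^2-(w-2t)^2\big)_+=4t(w-t)_+.
$$
The expected reduction is thus $\sum\sigma(w-t)_+=U_+(w)$, where the sum runs over the breakpoints.

On the other hand, the term of (2) indexed by $S$ equals
$$
w^2-\frac{2w\sum_{i\in S}z_i-\Phi}{|S|}.
$$
If this fraction is positive, removing from $S$ the indices with $z_i\le0$ leaves $S$ nonempty and does not decrease the fraction. Among sets of $j$ positive values, the $j$ largest are best. Hence $F(w)=w^2-U_+(w)$. ∎

## B Proof of Theorem 4.2

**Strategyproofness.** Condition on $a$, which is independent of the reports. Agent $a$ has zero loss when truthful. Consider an agent $i\ne a$ with true point $x_a+w$, an arbitrary misreport, and any nonempty $S$.

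Compare the term of (2) for $S$ under the misreport with the term for $S\cup\{i\}$ under the true report. The other agents contribute equally to both numerators. Agent $i$ contributes a nonnegative amount to the first and zero to the second. The second denominator is at least the first, so the second term is no larger. The term $w^2$ does not depend on the report of agent $i$. Truthful reporting therefore minimizes $F(w)$.

**Ratio.** Let $S_1,S_2$ be the optimal clusters, with costs $\phi_1,\phi_2$ about their means. For a nonempty cluster,
$$
\frac1{|S_k|}\sum_{i,j\in S_k}(x_i-x_j)^2=2\phi_k. \tag{4}
$$
Suppose $a\in S_1$, and let $T=\sum_{i\in S_1}z_i^2$. By the first term of (2), the agents in $S_1$ have total loss at most $T$. If $S_2$ is nonempty, taking $S=S_2$ in (2) and applying (4) bounds the total loss of its agents by $2\phi_2+T$. Also by (4), $\mathbb E[T\mid a\in S_1]=2\phi_1$. The expected cost given $a\in S_1$ is therefore at most $4\phi_1+2\phi_2\le4\phi^*(X)$. The case $a\in S_2$ is symmetric. ∎

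## C Proof of Lemma 5.2

Let $s=\beta t$ with $0<\beta<1$ and $s,t\in[s_0,s_1]$. By Lemma 3.2, $s^2h(s)\le\mathbb E\|c_t-se\|^2$. Every $c\in\mathbb R^d$ satisfies
$$
\|c-\beta te\|^2=(2\beta-1)\|c-te\|^2+2(1-\beta)\langle c-te,c\rangle+(1-\beta)^2t^2.
$$
All expectations are finite because the ratio is finite. Dividing by $s^2$ and using $2\beta-1\le\beta^2$ gives
$$
h(s)\le h(t)+\beta^{-2}\big(2(1-\beta)r(t)+(1-\beta)^2\big).
$$
Set $\beta=(s_0/s_1)^{1/J}$ and sum over $t=\beta^js_1$ for $0\le j<J$. As $J\to\infty$, we have $J(1-\beta)^2\to0$, and the remaining terms are Riemann sums converging to $2\int_{s_0}^{s_1}r(t)\,dt/t$. ∎

## D Proof of Theorem 5.1

We use the instances of Section 5.1 and write
$$
\eta=\sqrt{\alpha/m},\qquad \varepsilon=\sqrt{\alpha m/L},\qquad s_1=1/8.
$$
The parameters chosen below satisfy $\varepsilon\le1$. The first three lemmas use only the approximation ratio.

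**Lemma D.1.** *Consider $K$ disjoint open balls with radii $r_j$, where the center of ball $j$ is reported by $n_j\ge1$ agents in $X$. With probability at least $1-\alpha\phi^*(X)/\min_j n_jr_j^2$, each ball contains exactly one centroid.*

*Proof.* If some ball contains no centroid, the cost is at least $\min_jn_jr_j^2$. Markov's inequality bounds the probability of this event. Otherwise each ball contains exactly one of the $K$ centroids. ∎

**Lemma D.2.** *Let $\mathbf C\sim\mathcal M(X_s)$ and $\nu=\max\{D(0,\mathbf C),D(e,\mathbf C)\}$. Then:*

1. *$\mathbb E\nu^2\le\varepsilon^2s^2$, and hence $\mathbb E\nu\le\varepsilon s$;*
2. *$\mathbb E\,D(se,\mathbf C)^2\le1/640$;*
3. *$D(se,\mathbf C)\ge s-\nu$ with probability at least $1-2560\alpha^2s^2$.*

*Proof.* Placing centroids at all occupied locations except $se$, or all except $y$, shows that $\phi^*(X_s)\le\min\{ms^2,Y\}$. The cost is at least $L\nu^2$ and at least $mD(se,\mathbf C)^2$, which gives the first two claims.

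For the third, apply Lemma D.1 with radius $1/2$ around $0$ and $e$, radius $\sqrt Y/2$ around $y$, and radius $R/4$ around the remote agents. The failure probability is at most $4\alpha ms^2/Y=2560\alpha^2s^2$. On success, one centroid has norm at most $\nu$. All others have norm at least $1/2$, so their distance from $se$ is at least $3/8\ge s$. ∎

**Lemma D.3.** *Let $\|w\|\le\sqrt d$ and $\rho=D(w,\{0,se,e\})$. Let $X_s^w$ be the profile $X_s$ with the free agent moved to $w$. For $\mathbf C\sim\mathcal M(X_s^w)$ and $q\in\{1,2\}$,*
$$
\mathbb E\,D(w,\mathbf C)^q\ge\rho^q\big(1-q\eta-4\eta^2\rho^2/s^2\big).
$$

*Proof.* We have $\phi^*(X_s^w)\le\rho^2$. Let $\Delta=\max_{p\in\{0,se,e\}}D(p,\mathbf C)$. The cost is at least $m\Delta^2$, so $\mathbb E\Delta\le\eta\rho$.

Apply Lemma D.1 with radius $s/2$ around $0$, $se$ and $e$, and radius $R/4$ around the remote agents. The failure probability is at most $4\eta^2\rho^2/s^2$. On success, each centroid is either within $\Delta$ of $\{0,se,e\}$, or at distance at least $3R/4-\sqrt d\ge\rho$ from $w$. In that event
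$$
D(w,\mathbf C)^q\ge(\rho-\Delta)_+^q\ge\rho^q-q\rho^{q-1}\Delta.
$$
Taking expectations proves the claim. ∎

We now use strategyproofness for the free agent.

**Lemma D.4.** *Let $\mathbf C\sim\mathcal M(X_s)$, let $c$ be a centroid nearest to $se$, and put $Q=\langle c-se,c\rangle$. There is a constant $B=O(d^3)$ such that*
$$
\mathbb EQ\le Bs^2\big(\varepsilon+\eta/s+\eta^2/s^3\big).
$$

*Proof.* Consider the $2d-1$ points
$$
w_0=\tfrac{1+s}2\,e,\qquad w_j^\pm=\tfrac s2\,e\pm5s\sqrt d\,e_j\quad(2\le j\le d).
$$
Each has norm at most $\sqrt d$. For each such point $w$, the distance $\rho_w=D(w,\{0,se,e\})$ is attained both at $se$ and at one of $0$ and $e$. We have $\rho_{w_0}\le1/2$, and $\rho_w^2\le26ds^2$ for the other points. Define
$$
G_w=\big(\rho_w^2-\|w-c\|^2\big)_+.
$$

*Step 1: each $G_w$ is small in expectation.* We always have $D(w,\mathbf C)^2\le(\rho_w+\nu)^2-G_w$. When $G_w>0$, the centroid $c$ shows this. When $G_w=0$, the centroid nearest to $0$ or to $e$ does.

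A free agent with true point $w$ can produce $X_s$ by reporting $y$. Hence $f_{X_s}(w)\ge f_{X_s^w}(w)$, and Lemmas D.2 and D.3 give
$$
\mathbb EG_w\le2\rho_w\varepsilon s+\varepsilon^2s^2+2\eta\rho_w^2+4\eta^2\rho_w^4/s^2. \tag{5}
$$

*Step 2: the $G_w$ control $Q$.* We claim that every outcome satisfies
$$
Q\le8s\,G_{w_0}+\sum_{j=2}^d\big(G_{w_j^+}+G_{w_j^-}\big)+3s\nu+6\nu^2. \tag{6}
$$
Assume $Q>0$. Since $c$ is nearest to $se$, we have $\|c-se\|\le s+\nu$, and so $Q\le(s+\nu)(2s+\nu)$. If $\nu>s$, this gives $Q\le6\nu^2$.

Suppose then that $\nu\le s$, so that $\|c-se\|\le2s$ and $Q\le6s^2$. Write $c=ue+v$ with $v\perp e$. Then $Q=u(u-s)+\|v\|^2$. If $\|v\|^2<Q/4$, then $u(u-s)>3Q/4>0$, so $u<0$ or $u>s$. This leaves three cases.

- **$\|v\|^2\ge Q/4$.** Some coordinate satisfies $|v_j|\ge\sqrt Q/(2\sqrt d)$. For the point $w=w_j^\pm$ of matching sign,
$$
G_w\ge2\langle w,c\rangle-\|c\|^2=10s\sqrt d\,|v_j|-Q\ge5s\sqrt Q-Q\ge Q,
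$$
where the last step uses $\sqrt Q\le5s/2$.

- **$\|v\|^2<Q/4$ and $u<0$.** From $s+|u|\le\|c-se\|\le s+\nu$ we get $|u|\le\nu$. Thus $Q\le\frac43\nu(\nu+s)\le3s\nu$.

- **$\|v\|^2<Q/4$ and $u>s$.** Let $\tau=u-s\le2s$. Then $Q\le\frac43u\tau\le4s\tau$ and $\|v\|^2\le s\tau$. Consequently
$$
G_{w_0}\ge(1-s)\tau-\tau^2-\|v\|^2\ge(1-4s)\tau\ge\tau/2,
$$
which gives $Q\le8sG_{w_0}$.

This proves (6).

*Step 3: combining the bounds.* By (5),
$$
8s\,\mathbb EG_{w_0}\le s^2\big(16\varepsilon+4\eta/s+2\eta^2/s^3\big),\qquad
\mathbb EG_{w_j^\pm}=s^2\cdot O\big(\sqrt d\,\varepsilon+d\eta+d^2\eta^2\big).
$$
Lemma D.2 gives $\mathbb E(3s\nu+6\nu^2)\le9\varepsilon s^2$. Substituting these into (6) proves the lemma. ∎

We can now prove the theorem. Let $s_0=1/(160\alpha)$, and let $h$ be as in Lemma 5.2. The second claim of Lemma D.2 gives $h(s_1)\le0.1$. The first and third claims, together with $(s_0-\nu)_+^2\ge s_0^2-2s_0\nu$, give $h(s_0)\ge0.9-2\varepsilon$. Lemmas 5.2 and D.4 therefore imply
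$$
0.8\le2\varepsilon+2B\big(\varepsilon\ln(20\alpha)+\eta/s_0+\eta^2/s_0^3\big). \tag{7}
$$
For a constant $\Gamma\ge640$, choose
$$
m=\lceil\Gamma\alpha^4\rceil,\qquad L=\lceil\Gamma\alpha m\ln^2(20\alpha)\rceil.
$$
Then
$$
\varepsilon\le\varepsilon\ln(20\alpha)\le\Gamma^{-1/2},\qquad \eta/s_0\le160\,\Gamma^{-1/2},\qquad \eta^2/s_0^3\le160^3/\Gamma.
$$
If $\Gamma$ is large enough in terms of $d$, these bounds contradict (7). So there are too few agents to form the instances, that is, $n<2L+m+K-2$. As $n\ge2K$, we obtain $n=O_d(\alpha^5\ln^2(20\alpha))$, which proves the theorem. ∎

## E Proof of Proposition 4.3

Let $n\ge3$ and let the ratio $\alpha$ be finite. For $s>0$, place $n-2$ agents at $0$, one at $-1$ and one at $s$. The optimum is at most $\min\{1,s^2\}$. With $\nu=D(0,\mathbf C)$ and $\varepsilon^2=\alpha/(n-2)$, we have $\mathbb E\nu^2\le\varepsilon^2s^2$.

By assumption, the centroid $c_s$ nearest to $s$ satisfies $c_s\le s$. If $c_s\ge0$, then $c_s(c_s-s)\le0$. If $c_s<0$, then $s-c_s\le s+\nu$, so $c_s(c_s-s)\le\nu(\nu+s)$. Lemma 5.2 thus applies with $r=\varepsilon+\varepsilon^2$.

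Take $s_1=\sqrt{10\alpha}$ and $s_0=1/\sqrt{40\alpha}$. Then $h(s_1)\le\alpha/s_1^2=0.1$. At $s_0$, Lemma D.1 with radius $1/2$ around $0$ and $-1$ shows that $D(s_0,\mathbf C)\ge s_0-\nu$ with probability at least $0.9$. Hence $h(s_0)\ge0.9-2\varepsilon$, and
$$
0.8\le2\varepsilon+2(\varepsilon+\varepsilon^2)\ln(20\alpha).
$$
This forces $\varepsilon\ge1/(8\ln(20\alpha))$, so $\alpha\ln^2(20\alpha)\ge(n-2)/64$. ∎

## F Proof of Theorem 5.3

We use the instances and notation of Appendix D with $d=1$. Lemmas D.1–D.3 remain valid because they do not use strategyproofness. For $\mathbf C\sim\mathcal M(X_t)$, let $c$ be a centroid nearest to $t$, and define
$$
\tau=(c-t)_+,\qquad H(t)=\frac{t-\mathbb E\,D(t,\mathbf C)}{t^2}.
$$

**The overshoot is small.** Let $w_0=(1+t)/2$ and $\rho=(1-t)/2$. Every outcome satisfies
$$
D(w_0,\mathbf C)\le\rho+3\nu-\tau.
$$
Indeed, $\tau\le t+\nu$. If $\nu\le t$ and $\tau>0$, then $\tau\le2t\le\rho$ and $|w_0-c|=\rho-\tau$. In the other cases $\tau\le2\nu$, and $D(w_0,\mathbf C)\le\rho+\nu$ suffices.

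Strategyproofness for a free agent at $w_0$, together with Lemma D.3 for $q=1$, gives $\mathbb E\,D(w_0,\mathbf C)\ge\rho-\eta/2-\eta^2/(2t^2)$. Therefore
$$
\mathbb E(\tau+\nu)\le g(t):=4\varepsilon t+\frac\eta2+\frac{\eta^2}{2t^2}.
$$

**Moving the group.** Let $s=\beta t$ with $2/3\le\beta<1$, and put $\lambda=2(1-\beta)/\beta$. Write $u=t-|t-c|$, so that $u\ge-\nu$. We claim that
$$
s-|s-c|\ge u-\lambda(u+\tau+\nu). \tag{8}
$$
If $c\le s$, the left side equals $u$ and the claim follows. If $c>s$, the left side is at least $u-2(t-s)=u-\lambda s$, and $u+\tau=\min\{c,t\}\ge s$.

By Lemma 3.2, $s^2H(s)\ge s-\mathbb E|s-c|$. Taking expectations in (8) yields
$$
H(s)\ge\kappa H(t)-\frac{\lambda\,g(t)}{\beta^2t^2},\qquad
\kappa=\frac{1-\lambda}{\beta^2}=1-\frac{(1-\beta)^2(2+\beta)}{\beta^3}\in[0,1].
$$
Fix $s_0\in(0,s_1)$, iterate $J$ times with $\beta=(s_0/s_1)^{1/J}$, and let $J\to\infty$. Since $\kappa^J\to1$,
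$$
H(s_0)\ge H(s_1)-2\int_{s_0}^{s_1}\frac{g(t)}{t^3}\,dt
\ge H(s_1)-\frac{8\varepsilon}{s_0}-\frac{\eta}{2s_0^2}-\frac{\eta^2}{4s_0^4}. \tag{9}
$$

**The endpoints.** By Lemma D.2, the output on $X_{s_1}$ satisfies $\mathbb E\,D(s_1,\mathbf C)\le1/\sqrt{640}<1/16$, so $H(s_1)\ge4$. The same lemma gives $H(s_0)\le2560\alpha^2s_0+\varepsilon/s_0$. Choose
$$
s_0=\frac1{2560\alpha^2},\qquad m=\lceil\alpha/s_0^4\rceil,\qquad L=\lceil81\alpha m/s_0^2\rceil.
$$
Then $\eta\le s_0^2$ and $\varepsilon\le s_0/9$. Thus $H(s_0)\le10/9$, whereas (9) gives $H(s_0)\ge4-\frac89-\frac34>2$. This contradiction shows that $n<2L+m+K-2$. Since $L=O(\alpha^{14})$ and $n\ge2K$, we conclude that $\alpha=\Omega(n^{1/14})$. ∎
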